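# Randomly Alternating Anderson Acceleration with Window Size One: Near-$\sqrt\kappa$ Complexity for Symmetric Problems under a Spectral Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the pattern in which Anderson steps alternate with fixed-point steps can change the order of complexity. Consider the Richardson iteration for a symmetric matrix with spectrum in $[1/\kappa,1]$, where $\kappa$ is large. Let $1/\kappa\le\ell\le\lceil\log\kappa\rceil^{-45}$ and $e^{-\kappa}\le\varepsilon\le1/2$. Assume that the initial residual has a relative component of at least $\varepsilon$ on the eigenvalues in $[\ell,2\ell]$. We construct a random pattern of fixed-point steps and undamped AA(1) steps, depending only on $\kappa,\ell,\varepsilon$. With probability at least $1-\varepsilon$, it reduces the residual by the factor $\varepsilon$ within $\sqrt{\kappa/\ell}\,(\log\kappa)^{100}\log(1/\varepsilon)$ iterations. For the largest admissible $\ell$, this is the Chebyshev complexity up to logarithms. Under the same assumptions, the periodic method aAA($m$)[1]–FP[$t$] with $m\le t$ has worst-case convergence factor at least $e^{-C_m/\kappa}$, for every $t$. Without the assumption on the initial residual, we obtain the exponent $2/3$ in place of $1/2$. The results concern exact arithmetic, and the constants are not of practical size.

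**Keywords.** Alternating Anderson acceleration, Richardson iteration, iteration complexity, randomized algorithm

**MSC codes.** 65F10, 65H10, 68W20

## 1 Introduction

Anderson acceleration (AA) [2] extrapolates from the history of a fixed-point iteration, with coefficients chosen by least squares. With unlimited history, it is essentially GMRES on linear problems [18]. On a symmetric positive definite system with condition number $\kappa$, it then needs $O(\sqrt\kappa)$ iterations per digit, and this order is optimal in large dimension [12]. The same order can be reached with short recurrences if the algorithm is modified, for example by orthogonalizing the history [15].

Less is known about AA($m$), the unmodified method with window size $m$. It converges for linear contractions [16]. Garner, Lerman and Zhang [6] proved that it improves the convergence factor for symmetric iterations, and Lerman and Zhang [10] characterized when it beats the contraction factor in general. These results do not improve the order $\kappa$ of the worst-case iteration count.

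A separate line of work inserts plain fixed-point (FP) steps between Anderson steps [13, 3, 11, 5]. He and Leveque [8] introduced the family aAA($m$)[$s$]–FP[$t$], which repeats $t$ FP steps followed by $s$ steps of AA($m$). In their experiments the pattern has a large effect, even for $m=1$, and some patterns compete with AA($\infty$). This raises the question of whether the pattern alone can make up for a short window. We show that it can, up to logarithmic factors, for symmetric problems under a spectral condition.

Our contributions are the following. The system matrix is symmetric with spectrum in $[1/\kappa,1]$, and $\kappa$ is sufficiently large.

- First, we show that no choice of $t\ge m$ gives aAA($m$)[1]–FP[$t$] a worst-case convergence factor better than $e^{-C_m/\kappa}$ (Theorem 1).
- Second, we construct a random pattern of FP steps and AA(1) steps with complexity $\sqrt{\kappa/\ell}$ up to logarithms (Theorem 2). It requires that the initial residual is not negligible on the eigenvalues in a given interval $[\ell,2\ell]$, where $\ell$ can be as large as an inverse power of $\log\kappa$. The pattern is drawn in advance, and the least-squares coefficient is never altered.
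- Third, we remove the condition on the initial residual at the cost of the exponent $2/3$ (Corollary 1). We also apply Theorem 2 to weighted Jacobi and, locally, to nonlinear maps with a symmetric Jacobian.

The mechanism is as follows. An AA(1) step that follows an FP step contributes one root to the residual polynomial. Suppose that the residual is concentrated near the eigenvalues $0$ and $b$. Then FP runs of length $t$ place this root near $b(1-b)^t$. The run lengths can therefore prescribe the roots, and a suitable choice of roots preserves the concentration.

Several ingredients have predecessors. The probability distribution attached to a residual, and the monotonicity of its variance, go back to Akaike's analysis of steepest descent [1]. The periodic behavior of aAA(1)[1]–FP[1] on two eigenvectors is described in [4, 9]. The closest idea is that of Gonzaga and Schneider [7], who insert short steps between exact line searches and observe much faster convergence. Our roots follow a slightly modified form of the arcsine law near the origin, a law used to prescribe step lengths in [19, 14]. Here the step lengths cannot be prescribed. We have to control them without observing the residual.

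Section 2 defines the method, and Section 3 contains its analysis. Section 4 gives consequences, and Section 5 concludes.

## 2 Randomly alternating Anderson acceleration

Let $A$ be symmetric with spectrum in $[1/\kappa,1]$, and let $M=I-A$. We solve $Ax=f$ with the map $q(x)=Mx+f$. The residual is $r(x)=q(x)-x$, and $r_k=r(x_k)$. An FP step is $x_{k+1}=q(x_k)$. An AA(1) step is
$$x_{k+1}=q(x_k)+\gamma\,(q(x_k)-q(x_{k-1})),\qquad \gamma=\arg\min_\gamma\|r_k+\gamma(r_k-r_{k-1})\|,$$
with the Euclidean norm. Each step counts as one iteration.

An FP step maps the residual $v$ to $Mv$. A *cycle* is an FP step followed by an AA(1) step. It maps $v$ to
$$\Psi(v)=M\Big(I-\frac{A}{\theta(v)}\Big)v,\qquad \theta(v)=\frac{\langle v,A^2v\rangle}{\langle v,Av\rangle}\ge\frac1\kappa,\tag{1}$$
with $\Psi(0)=0$. We call $\theta(v)$ the *root* of the cycle.

Let $\Lambda=\lceil\log\kappa\rceil$, and assume that
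$$1/\kappa\le\ell\le\Lambda^{-45},\qquad e^{-\kappa}\le\varepsilon\le1/2.\tag{2}$$
We use the following parameters, which have not been optimized:
$$\delta=\Lambda^2\ell,\quad \zeta=\Lambda^{-4},\quad\sigma=\zeta^3,\quad a=\tfrac12+\tfrac1\Lambda,\quad L=\Lambda^{11},\quad n=\Lambda^{13}\lceil\sqrt{\kappa\ell}\,\rceil,$$
$$N_1=\Lambda^8n,\quad N_2=\Lambda^{22}n,\quad N_3=\Lambda^{38}n,\quad H=\lceil\Lambda^{47}\log(1/\varepsilon)\rceil,\quad T=\lceil7\Lambda N_3H/\delta\rceil.$$
We also set $\xi_k=\zeta(1-k/n)^{1/a}$ for $1\le k\le n-L$.

**Algorithm 1.** Perform $T$ FP steps. Then perform $H$ independent *blocks*, each consisting of four stages.

1. Draw $U$ uniformly from $\{0,\dots,2N_3\}$ and perform $U$ cycles.
2. Draw $X$ uniformly from $\{0,\dots,\lceil\Lambda^2/\ell\rceil\}$ and perform $X$ FP steps.
3. Perform $2N_1$ cycles.
4. Draw $\hat h$ uniformly from $[\ell/8,2\delta]$, and then $w_0$ uniformly from the integers in $[-1/\hat h,1/\hat h]$. Set $w_k=\lceil\log(1/\xi_k)/(2\hat h)\rceil$ for $k\ge1$. For $k=0,\dots,n-L-1$, perform one cycle followed by $w_k+w_{k+1}-1$ FP steps.

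The initial FP steps suppress the eigenvalues above $\delta$. Stages 1 and 2 try to produce a residual with two spectral clusters of comparable weight. Stage 3 removes what lies between them, and Stage 4 drives the roots toward zero. Most blocks guess wrongly, but no step increases the residual norm.

From now on, $\kappa$ exceeds a sufficiently large absolute constant $\kappa_0$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants. We have $\delta\le\Lambda^{-43}$ and $\log(1/\xi_k)\le2\Lambda$. A block contains at most $3N_3$ cycles and at most $20n\Lambda/\ell$ further FP steps. The whole algorithm contains at most $3N_3H\le\kappa^2$ cycles.

## 3 Convergence analysis for the linear case

Let $P_J$ be the spectral projector of $A$ for an interval $J$. Our spectral condition is
$$\|P_{[\ell,2\ell]}\,r_0\|\ge\varepsilon\|r_0\|.\tag{3}$$

### 3.1 A lower bound for a constant period

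Condition (3) does not make the problem easy for the periodic method. The monotonicity argument in the next proof is the counterpart of a known property of restarted GMRES [17].

**Theorem 1.** *Let $1\le m\le t$, and let $\ell$ satisfy (2). There exist a diagonal $A$ with spectrum in $[1/\kappa,1]$ and an initial residual satisfying (3) for all $\varepsilon\le1/\kappa$, such that aAA($m$)[1]–FP[$t$] satisfies*
$$\|r_k\|\ge\tfrac12e^{-C_mk/\kappa}\|r_0\|\quad\text{whenever } t+1\text{ divides }k.$$
*Here $C_m$ depends only on $m$.*

*Proof.* Write $r_{j(t+1)}=Mu_j$ and $d=t-m+1$. Then $u_{j+1}=p_j(A)M^du_j$, where $p_j$ minimizes the norm among polynomials $p$ of degree at most $m$ with $p(0)=1$. For each such $p$, optimality gives $\langle u_{j+1},p(A)M^du_j\rangle=\|u_{j+1}\|^2$. Taking $p=p_{j+1}$ and using symmetry, we get $\langle u_{j+2},u_j\rangle=\|u_{j+1}\|^2$. Hence $\|u_{j+1}\|/\|u_j\|$ is nondecreasing.

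Let $\lambda_i=1/\kappa+i/(4mt)$ for $0\le i\le m$, and let $\mathcal L_i$ be the Lagrange polynomials for these nodes. Put $c_i=|\mathcal L_i(0)|(1-\lambda_i)^{-d}$ and $S=\sum_i c_i$. Take
$$A=\operatorname{diag}(\lambda_0,\dots,\lambda_m,\ell),\qquad u_0=(\sqrt{c_0},\dots,\sqrt{c_m},\sqrt{S/\kappa}).$$
Then $r_0=Mu_0$ satisfies (3). The identity $1=\sum_i\mathcal L_i(0)p_0(\lambda_i)$ and the Cauchy–Schwarz inequality give $\|u_1\|^2\ge1/S$, while $\|u_0\|^2=S(1+1/\kappa)$.

With $\nu=4mt/\kappa$, we have $\mathcal L_0(0)=\prod_{j=1}^m(1+\nu/j)$ and $|\mathcal L_i(0)|=\binom mi\frac{\nu}{\nu+i}\mathcal L_0(0)$. Therefore
$$S\le e^{2t/\kappa+m\nu}(1+2^{m+1}\nu)\le e^{C_m't/\kappa}.$$
The claim follows because the spectrum of $M$ lies in $[1/2,1]$. ∎

### 3.2 Properties of a cycle

The first lemma allows us to discard very small spectral components.

**Lemma 1.** *For all $v,w$, we have $\|\Psi(v)\|\le\|v\|$ and $\|\Psi(v)-\Psi(w)\|\le(\kappa+1)\|v-w\|$.*

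*Proof.* We may assume that $v,w\ne0$. Then $\Psi(v)=MQ_vv$, where $Q_v$ is the orthogonal projector onto $(Av)^\perp$. Moreover,
$$\|Q_v-Q_w\|=\sin\angle(Av,Aw)\le\frac{\|Av-Aw\|}{\|Aw\|}\le\kappa\frac{\|v-w\|}{\|w\|}.$$
Both claims follow. ∎

The *distribution* of $v\neq0$ is the probability distribution on the spectrum of $A$ defined by
$$\mathbb E\,\varphi(\lambda)=\frac{\langle v,A\varphi(A)v\rangle}{\langle v,Av\rangle}.$$
The word *mass* always refers to it. Its mean is $\theta$, and we denote its variance by $V$. An FP step reweights it by $(1-\lambda)^2$, and a cycle reweights it by $(1-\lambda)^2(\lambda-\theta)^2$. We will repeatedly use the fact that reweighting by a decreasing function does not increase the mean of an increasing function.

Call $v$ *admissible* if $v=P_{[0,\delta]}v$ and $V>0$. For such $v$, define
$$\theta'=\frac{\mathbb E[\lambda(\lambda-\theta)^2]}{V},\quad B=\frac{\mathbb E\lambda^2}{\mathbb E\lambda}=\theta+\frac V\theta,\quad W=\frac{V}{\mathbb E(1-\lambda)^{-2}},\quad\tau(z,v)=\|P_{[z,\infty)}v\|.$$
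A superscript $+$ denotes the corresponding quantity for $\Psi(v)$.

**Lemma 2.** *Let $v$ be admissible.*

*(a) We have $(1-\delta)^2V\le W\le V$ and $W^+\ge W$. In particular, $\Psi(v)$ is admissible.*

*(b) We have $(1-\delta)^2\theta'\le\theta^+\le\theta'$ and $\mathbb E[\lambda(\lambda-B)^2]=\frac V\theta(\theta\theta'-V)$. In particular, $V\le\theta\theta'$.*

*(c) For every $z$,*
$$\tau(z-\kappa^{-4},\Psi(v))\ge\kappa^{-5}\frac{\|\Psi(v)\|^2}{\|v\|^2}\,\tau(z,v).$$

*(d) Let $S=\theta+\theta^+$. The two cycles from $v$ to $\Psi^2(v)$ multiply the component at $\lambda\le\delta$ by at least $e^\sigma$ if $\lambda\ge(1+\sigma)S$, and by at least $e^2$ if $\lambda\ge2S$.*

*Proof.* (a) The first claim is immediate. For the second, note that
$$W^+=\frac{\mathbb E[(1-\lambda)^2(\lambda-\theta)^2(\lambda-\theta^+)^2]}{V},\qquad V=\mathbb E[(\lambda-\theta)(\lambda-\theta^+)].$$
The Cauchy–Schwarz inequality gives $V^2\le VW^+\,\mathbb E(1-\lambda)^{-2}$.

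(b) The distributions with means $\theta'$ and $\theta^+$ differ by the decreasing weight $(1-\lambda)^2\in[(1-\delta)^2,1]$. The identity follows from $\mathbb E[\lambda(\lambda-\theta)^2]=\mathbb E[\lambda(\lambda-B)^2]+\theta(B-\theta)^2$.

(c) Let $u=(I-A/\theta)v$. If $\theta\le z-\kappa^{-4}$, then $|1-\lambda/\theta|\ge\kappa^{-4}$ for $\lambda\ge z$, which suffices. Otherwise, split $u=u_-+u_+$ into its parts below and above $\theta$. Since $\langle u,Av\rangle=0$,
$$\kappa^{-1}\|u_-\|^2\le\langle u_-,Av\rangle=-\langle u_+,Av\rangle\le\|u_+\|\|v\|.$$
Also $\|u_+\|\le\|v\|$. Hence $\|u_+\|\ge\|u\|^2/(2\kappa\|v\|)$. This suffices because $\tau(z-\kappa^{-4},\Psi(v))\ge(1-\delta)\|u_+\|$ and $\tau(z,v)\le\|v\|$.

(d) The multiplier is $(1-\lambda)^2\big(1+\lambda(\lambda-S)/(\theta\theta^+)\big)$, and $\theta\theta^+\le S^2/4$. ∎

### 3.3 Producing two clusters

Suppose that a block starts at an admissible $v$. Put $v_j=\Psi^j(v)$, $\theta_j=\theta(v_j)$ and $S_i=\theta_{2i}+\theta_{2i+1}$. For $1\le\nu\le\Lambda^{16}$, let $\beta_\nu$ be the $N_1$-th largest of $S_0,\dots,S_{\nu N_2-1}$. This sequence is nondecreasing. We call the block *active* if
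$$\beta_{\nu_0}\ge\ell/4,\qquad\text{where }\nu_0=\Lambda^{16}-\Lambda^{14}.$$
This property depends only on $v$.

We call a vector $u$ *balanced at $b$* if its distribution gives mass at least $0.45$ to each of $[0,\zeta b]$ and $[(1-2\zeta)b,b]$, and
$$\|P_{(b,\infty)}u\|\le e^{-\Lambda^2N_1/2}\|u\|.$$

**Lemma 3.** *Consider an active block starting at $v$. With probability at least $c\Lambda^{-34}$, the residual after Stage 2 either has norm at most $\|v\|/2$ or is balanced at some $b\in[\ell/5,1.1\delta]$.*

*Proof.* Let $j_*=2(N_3-N_2)$. If $\|v_{j_*}\|\le\|v\|/2$, the event $U\ge j_*$ suffices. Assume from now on that $\|v_{j_*}\|>\|v\|/2$.

For $\nu\ge\nu_0$, we have $\beta_\nu\in[\ell/4,2\delta]$. Thus the sequence can grow by a factor exceeding $1+\sigma$ at most $\Lambda^{13}$ times. Choose $\nu\in[\nu_0,\Lambda^{16}-2]$ with $\beta_{\nu+1}\le(1+\sigma)\beta_\nu$, and write $\beta=\beta_\nu$.

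*Step 1: selecting the value of $U$.* Call $j$ good if $V_j\ge(1-\sigma)\theta_j\theta_j'$. The quantities $E_j=\langle v_j,Av_j\rangle$ satisfy $E_{j+1}\le E_jV_j/\theta_j^2$. By Lemma 2(b),
$$\prod_{j<j_*}\frac{V_j}{\theta_j\theta'_j}\ge(1-\delta)^{2j_*}\frac{E_{j_*}\theta_0}{E_0\theta_{j_*}}\ge\frac{e^{-5\delta N_3}}{4\kappa^2},$$
and every factor on the left is at most one. So at most $(5\delta N_3+3\Lambda)/\sigma\le N_1/2$ indices $j<j_*$ fail to be good.

Consequently, there are at least $N_1/2$ indices $i<\nu N_2$ such that $S_i\ge\beta$ and both $2i$ and $2i+1$ are good. For each of them, select the index $j\in\{2i,2i+1\}$ with the larger root. The probability that $U$ is a selected index is at least $c\Lambda^{-30}$. Fix such a $j$, and let $B=B(v_j)$.

By Lemma 2(a,b), both $V_{2i}$ and $V_{2i+1}$ are at least $(1-2\sigma)\theta_{2i}\theta_{2i+1}$. Hence
$$\theta_j\ge\beta/2,\qquad B\ge(1-2\sigma)\beta,\qquad V_j\ge\kappa^{-2}/2.\tag{4}$$
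Since $j$ is good, Lemma 2(b) also gives
$$\mathbb E[\lambda(\lambda-B)^2]\le2\sigma BV_j\le2\sigma B\,\mathbb E(\lambda-B)^2.\tag{5}$$

*Step 2: the components above $(1+3\sigma)\beta$.* Let $z=(1+3\sigma)\beta$. Follow the sequence from $v_j$ to $v_{2(\nu+1)N_2}$, although the algorithm does not perform these cycles. After at most two cycles, this stretch consists of at least $N_2$ complete pairs. Fewer than $N_1$ of them have a root sum above $(1+\sigma)\beta$.

Apply Lemma 2(c) to the initial cycles and to these exceptional pairs, and Lemma 2(d) to the other pairs. The threshold in $\tau$ decreases by at most $\kappa^{-2}$ in total, so it stays above $(1+\sigma)^2\beta$. The squared norm ratios in Lemma 2(c) have product at least $1/4$. We obtain
$$\|v_j\|\ge\tfrac14\exp\big(\sigma(N_2-N_1)-5\Lambda(2N_1+2)\big)\,\tau(z,v_j).$$
Since $\sigma N_2=\Lambda^2N_1$, it follows that
$$\tau(z,v_j)\le e^{-\Lambda^2N_1/2}\|v_j\|.\tag{6}$$
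In particular, $B\le z+\kappa^2e^{-\Lambda^2N_1}\le1.01\beta$. By (4), $\theta_j\ge0.49B$.

*Step 3: selecting the value of $X$.* Keep $B$ fixed, and let $\mathbb E_X$ refer to $M^Xv_j$. FP steps preserve (6) and the outer inequality in (5). They also preserve $\mathbb E_X\lambda^2\le B\,\mathbb E_X\lambda$, which implies $\mathbb E_X(\lambda-B)^2\le B^2$. Thus
$$\mathbb E_X[\lambda(\lambda-B)^2]\le2\zeta^3B^3\quad\text{for all }X.\tag{7}$$

By (5) and Markov's inequality, $v_j$ gives mass at least $V_j/2\ge\kappa^{-2}/4$ to $[0,4\sigma B]$. Since $B\ge\ell/5$, the mass above $B/4$ is at most $4\kappa^2e^{-c\Lambda^2}$ when $X=\lceil\Lambda^2/\ell\rceil$. The mean is then below $B/3$. One FP step multiplies the mean by a factor in $[(1-\delta)^2,1]$. Therefore the mean lies in $[0.47B,0.49B]$ for at least $c/\delta$ values of $X$. This event has probability at least $c\Lambda^{-4}$.

By (7), the complement of $[0,\zeta B]\cup[(1-\zeta)B,(1+\zeta)B]$ has mass at most $4\zeta$ and contributes at most $2\zeta B$ to the mean. For the values of $X$ just found, both intervals thus have mass at least $0.45$. Finally, $z\le(1+\zeta)B$ by (4). So $M^Xv_j$ is balanced at $b=(1+\zeta)B$. ∎

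### 3.4 Steering the roots

The next lemma bounds every partial product of the factors that Stage 4 is designed to produce.

**Lemma 4.** *Let $\vartheta(u)=\bar\vartheta\,(u/n)^{1/a}$ with $\bar\vartheta>0$, and let $1\le k\le n-L$. Suppose that $|\log(\theta_j/\vartheta(n-j))|\le\Lambda^{-2}/4$ for $1\le j<k$. Then, for all $\lambda>0$,*
$$\sum_{j=1}^{k-1}\log\Big|1-\frac\lambda{\theta_j}\Big|\le\frac{Cn\lambda}{\bar\vartheta}-\frac{c(n-k)}{\Lambda}\min\Big\{\frac{\lambda}{\vartheta(n-k)},1\Big\}.$$

*Proof.* Define
$$\varphi(y)=\log(|1-y|+\Lambda^{-2}y),\qquad F(x)=\int_0^x\varphi(y)\,y^{-a-1}\,dy.$$
We use the classical integral $\int_0^\infty\log|1-y|\,y^{-a-1}dy=(\pi/a)\cot(\pi a)$, valid for $0<a<1$. Together with $\log(1+x)\le\frac43x^{3/4}$, it gives
$$F(\infty)\le\frac\pi a\cot(\pi a)+\frac43\Lambda^{-3/2}\int_0^\infty\Big(\frac{y}{|1-y|}\Big)^{3/4}\frac{dy}{y^{a+1}}\le-\frac{\pi^2}{\Lambda}+C\Lambda^{-3/2}\le-\frac1\Lambda.$$
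For $y\le1$, we have $\varphi(y)\le-y/2$, so $F(x)\le-x^{1-a}$ for $x\le1$. The function $\varphi$ changes sign once, from negative to positive. Hence $F(x)\le\max\{F(1),F(\infty)\}$ for $x\ge1$. Using $\varphi(y)\ge\log|1-y|$ for the lower bound, we conclude that
$$-Cx^{1-a}\le F(x)\le-\Lambda^{-1}\min\{x^{1-a},1\}\quad\text{for all }x>0.\tag{8}$$

The hypothesis implies $\log|1-\lambda/\theta_j|\le\varphi(\lambda/\vartheta(u))$ for $u\in[n-j,n-j+1]$. Put $u_1=n-k+1$, $x_1=\lambda/\vartheta(u_1)$ and $x_0=\lambda/\bar\vartheta$. The sum is then at most
$$\int_{u_1}^n\varphi(\lambda/\vartheta(u))\,du=a\,u_1x_1^aF(x_1)-a\,nx_0^aF(x_0).$$
The claim follows from (8) and $\vartheta(u_1)\le2\vartheta(n-k)$. ∎

**Lemma 5.** *Suppose that Stage 3 starts at an admissible vector that is balanced at some $b\in[\ell/5,1.1\delta]$. With probability at least $c\Lambda^{-10}$, Stages 3 and 4 at least halve its norm.*

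*Proof.* Normalize the vector to have norm one, and delete its components above $b$. At most $3N_1$ cycles remain in the block. By Lemma 1, the deletion changes each later residual in the block by less than $1/8$.

*Step 1: the effect of Stage 3.* Initially $V\ge0.225(1-3\zeta)^2b^2$. By Lemma 2(a), $V\ge0.22b^2$ throughout Stage 3. Since $V\le\theta(b-\theta)$, all roots lie in $[0.3b,0.7b]$. By Lemma 2(b), consecutive roots satisfy $\theta\theta^+\ge b^2/5$. We claim that
$$|(1-\lambda/\theta)(1-\lambda/\theta^+)|\le e^{-\lambda/(2b)}\quad\text{for }0\le\lambda\le3b/4.\tag{9}$$
This is clear below both roots. Between the roots, $|(\lambda-\theta)(\lambda-\theta^+)|\le0.04b^2$. Above them, this product is at most $(3/4-1/\sqrt5)^2b^2<0.1b^2$. In the last two cases the left side of (9) is at most $1/2$, which proves the claim.

On $[3b/4,b]$, the logarithmic derivative of $(1-\lambda)(\lambda-\theta)$ is at least $1/b$. Comparing with $[(1-2\zeta)b,b]$, we see that the interval $(3b/4,(1-3\zeta)b)$ has mass at most $3e^{-4\zeta N_1}$ after Stage 3. The components in this interval have norm at most $e^{-\Lambda^4n}$, and we delete them too. By Lemma 1, this changes each residual in Stage 4 by less than $1/8$.

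The resulting vector $v_0$ is supported on
$$J_0=[0,3b/4]\quad\text{and}\quad J_1=[(1-3\zeta)b,b],$$
and its root satisfies $\theta_0\in[0.29b,0.71b]$. Stage 4 generates
$$v_{k+1}=M^{t_k}(I-A/\theta_k)v_k,\qquad t_k=w_k+w_{k+1}.$$
It suffices to show that $\|v_k\|\le1/4$ for some $k\le n-L$. We may assume that $\|v_0\|>1/4$.

*Step 2: the random choices.* Let $e^{y_k}$ be the mass of $J_1$ divided by the mass of $J_0$, for the vector $v_k$. By (9), $J_0$ contributes only $O(\zeta b)$ to $\theta_0$. Hence $|y_0|\le1$. Put $h=-\log(1-b)$. With probability at least $c\Lambda^{-6}\cdot\Lambda^{-4}$, we have
$$|\hat h/h-1|\le\zeta,\qquad|y_0+2w_0h|\le\zeta.$$
Fix such a choice. Then $t_k$ is nondecreasing, and
$$10/b\le t_k\le3\Lambda/b,\qquad 2w_kh=\log(1/\xi_k)+O(\Lambda^{-3}),\tag{10}$$
where the second relation holds for $k\ge1$.

Suppose, for a contradiction, that $\|v_k\|>1/4$ for all $k\le n-L$. Set $\xi_0=1$ and
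$$\rho_k=\Lambda^4b\,\min\{1/N_1,\ \xi_k/(n-k)\}.$$
We prove the following statements by induction on $k$.

- (i) $|y_k+2w_kh|\le\Lambda^{-5/2}$.
- (ii) The interval $(\rho_k,3b/4]$ has mass at most $e^{-\Lambda^2}$ for $v_k$.
- (iii) If $k\ge1$, then $|\log(\theta_k/(b\xi_k))|\le2\Lambda^{-5/2}$.

For $k=0$, they follow from our choice of $w_0$ and from (9). Note that $\rho_k\ge\kappa^{-C}$, whereas $e^{-\Lambda^2}$ is smaller than any fixed power of $1/\kappa$. The mass in (ii) is therefore absorbed by the error terms below.

*Step 3: the recurrence for $y_k$.* Assume (i)–(iii) for all $j<k$, and fix such a $j$. Let $\mathbb E^0$ and $\mathbb E^1$ be the conditional expectations on $J_0$ and $J_1$ for $v_j$. Let $\alpha_j$ and $\mu_j$ be the corresponding means, and put $G(\lambda)=(1-\lambda)^{2t_j}(\lambda-\theta_j)^2$. Since $\theta_j$ is the overall mean, $\theta_j-\alpha_j=e^{y_j}(\mu_j-\theta_j)$. Therefore
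$$e^{y_{j+1}}=e^{y_j}\frac{\mathbb E^1G}{\mathbb E^0G}=e^{-y_j}\,\frac{\mathbb E^1G/(\mu_j-\theta_j)^2}{\mathbb E^0G/(\theta_j-\alpha_j)^2}.\tag{11}$$

We first estimate the denominator. The mass of $J_0$ is at least $1/5$, and $\rho_j/\theta_j\le4\Lambda^4/(n-j)$. Moreover, $\mathbb E^0(\lambda-\theta_j)^2$ equals $(\theta_j-\alpha_j)^2$ plus the conditional variance. By (ii), the denominator in (11) is
$$1+O\Big(\frac{\rho_j^2}{\theta_j^2}+t_j\rho_j\Big)=1+O\Big(\frac{\Lambda^8}{(n-j)^2}+\frac{\Lambda^5}{N_1}\Big).$$
The sum of these errors over $j$ is $O(\Lambda^8/L+\Lambda^5n/N_1)=O(\Lambda^{-3})$.

Next we estimate the numerator. On $J_1$ we have $\lambda-\theta_j\ge b/4$. By (10), $-3t_j\le(\log G)'\le-t_j$ and $|(\log G)''|\le t_j^2$ there. Since $t_j|J_1|=O(\Lambda^{-3})$, the function $G$ varies on $J_1$ by a factor less than two. Let $D_j$ be the conditional variance on $J_1$. Taylor's formula shows that the numerator in (11) is
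$$(1-\mu_j)^{2t_j}\big(1+O(t_j^2D_j)\big).$$
These errors are summable because the upper cluster drifts in one direction only:
$$\mu_j-\mu_{j+1}=-\frac{\operatorname{Cov}^1(\lambda,G)}{\mathbb E^1G}\ge\tfrac12t_jD_j.$$
Indeed, this gives $\sum_{j<k}t_j^2D_j\le2|J_1|\max_jt_j=O(\Lambda^{-3})$.

Put $d_j=y_j+2w_jh$ and $g_j=2t_j(h+\log(1-\mu_j))$. Taking logarithms in (11), we get
$$d_{j+1}=-d_j+g_j+e_j,\qquad\sum_{j<k}|e_j|=O(\Lambda^{-3}).$$
The sequence $g_j$ is nonnegative and $O(\Lambda^{-3})$. It is also nondecreasing, because $t_j$ is nondecreasing and $\mu_j$ is nonincreasing. Its alternating sums are therefore $O(\Lambda^{-3})$. Hence $d_k=O(\Lambda^{-3})$, with a constant independent of $k$. This proves (i).

*Step 4: closing the induction.* Apply Lemma 4 with $\bar\vartheta=\zeta b$ and combine it with (9). Since $N_1=\Lambda^4n/\zeta$, the decay in (9) absorbs the positive term in Lemma 4. Also $|1-\lambda/\theta_0|\le2$ on $J_0$. Between the start of Stage 3 and $v_k$, the component at $\lambda\in J_0$ is thus multiplied in absolute value by at most
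$$2\exp\Big(-\frac{N_1\lambda}{4b}-\frac{c(n-k)}\Lambda\min\Big\{\frac{\lambda}{b\xi_k},1\Big\}\Big).$$
For $\lambda>\rho_k$, this is at most $2e^{-c\Lambda^3}$. Since $\langle v_k,Av_k\rangle\ge1/(16\kappa)$, statement (ii) follows.

Now $\theta_k=be^{y_k}(1+O(\zeta))+O(\rho_k)$ and $\rho_k\le\Lambda^{-7}b\xi_k$. Together with (i) and (10), this proves (iii).

Finally, $n/L\ge\Lambda\sqrt{\kappa\delta}\ge(\kappa\delta)^a$, so $\xi_{n-L}\le\zeta/(\kappa\delta)$. Statement (iii) gives $\theta_{n-L}\le3\zeta/\kappa$, which contradicts (1). ∎

### 3.5 The complexity bound

It remains to show that enough blocks are active. This is where we use (3).

**Theorem 2.** *Let $A$ be symmetric with spectrum in $[1/\kappa,1]$, where $\kappa\ge\kappa_0$, and assume (2) and (3). Algorithm 1 performs at most*
$$\sqrt{\kappa/\ell}\;(\log\kappa)^{100}\log(1/\varepsilon)$$
*iterations. With probability at least $1-\varepsilon$, its final residual has norm at most $\varepsilon\|r_0\|$.*

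*Proof.* The number of iterations is at most $T+H(6N_3+20n\Lambda/\ell)\le2N_3H/\ell$, which gives the stated bound.

Normalize $\|r_0\|=1$. After the first $T$ steps, delete the components above $\delta$. By Lemma 1, this changes the final residual by at most $e^{-\delta T}(\kappa+1)^{3N_3H}\le\varepsilon/2$. By (3), the truncated vector $v$ satisfies
$$\tau(\ell,v)\ge\varepsilon(1-2\ell)^T\ge\exp(-CN_3H/\Lambda).\tag{12}$$
If $v$ is an eigenvector, the first cycle annihilates it. Otherwise, all subsequent residuals are admissible. Let $\mathcal F$ be the event that the truncated trajectory ends with norm greater than $\varepsilon/2$. We must show that $\Pr(\mathcal F)\le\varepsilon$.

We follow $\log\tau(z,\cdot)$ along the trajectory. We start with $z=\ell$ and lower $z$ by $\kappa^{-4}$ at each use of Lemma 2(c), so that $z\ge\ell/2$ throughout. On $\mathcal F$, the squared norm ratios in Lemma 2(c) have product at least $\varepsilon^2/4$. Apart from these ratios, we have the following bounds.

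- The FP steps outside cycles lower $\log\tau$ by at most $2\delta\cdot20n\Lambda/\ell\le N_3/\Lambda$ per block.
- Every cycle lowers $\log\tau$ by at most $5\Lambda$. Hence the change over any block is at least $U-16\Lambda N_3$.
- In an inactive block, all but at most $3N_3/\Lambda^2$ cycles belong to complete pairs in Stage 1 with $S_i<\ell/4$. By Lemma 2(d), each such pair raises $\log\tau$ by at least two. Hence the change over the block is at least $U-CN_3/\Lambda$.

Let $H_{\rm act}$ be the number of active blocks, and let $U_1,\dots,U_H$ be the values of $U$. Since $\tau\le1$, these bounds and (12) show that, on $\mathcal F$,
$$0\ge\sum_iU_i-CN_3H/\Lambda-16\Lambda N_3H_{\rm act}.$$
By Hoeffding's inequality, $\sum_iU_i\ge N_3H/2$ except with probability $e^{-H/8}$. Outside this exception, $\mathcal F$ implies $H_{\rm act}\ge H/(64\Lambda)$.

Let $Y$ be the number of blocks that at least halve the norm. By Lemmas 3 and 5, an active block does so with conditional probability at least $p=\Lambda^{-45}$. Conditioning on one block at a time, we see that $2^{-Y}(1-p/2)^{-H_{\rm act}}$ has expectation at most one. On $\mathcal F$, we have $2^{-Y}\ge\varepsilon/2$. Markov's inequality now gives
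$$\Pr(\mathcal F)\le e^{-H/8}+\frac2\varepsilon\exp\Big(-\frac{pH}{128\Lambda}\Big)\le\varepsilon.\qquad∎$$

## 4 Consequences

### 4.1 Application to weighted Jacobi and to scaled systems

Consider the standard finite difference Dirichlet Laplacian with $N$ interior points in each direction, and Jacobi iteration with weight $1/2$. The resulting matrix $A$ is symmetric with spectrum in $[1/\kappa,1]$, where $\kappa=\sin^{-2}(\pi/(2N+2))$. Its eigenvalues include $\sin^2(\pi j/(2N+2))$ for $1\le j\le N$. For large $N$, one of them lies in $[\ell,2\ell]$ with $\ell=\Lambda^{-45}$. If (2) and (3) hold, Theorem 2 gives $N(\log N)^{O(1)}\log(1/\varepsilon)$ iterations. Jacobi iteration alone needs order $N^2\log(1/\varepsilon)$ in the worst case.

For a general system, the required eigenvalue can be created by scaling. Let $A_0$ be symmetric positive definite with condition number at most $K$, where $K$ is large. Suppose that a number $\bar\lambda$ with $\lambda_{\max}(A_0)\le\bar\lambda\le2\lambda_{\max}(A_0)$ is known. Take $\ell=(\log K)^{-46}$, $A=(2\ell/\bar\lambda)A_0$ and $\kappa=K/\ell$. Then (3) holds if $r_0$ has a relative component of at least $\varepsilon$ in the top eigenspace. For $e^{-K}\le\varepsilon\le1/2$, the bound becomes $\sqrt K(\log K)^{O(1)}\log(1/\varepsilon)$.

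### 4.2 Arbitrary initial guesses

**Corollary 1.** *Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$. There is a random pattern of at most $\kappa^{2/3}(\log\kappa)^{103}\log(1/\varepsilon)$ FP and AA(1) steps, depending only on $\kappa$ and $\varepsilon$, with the following property. For every symmetric $A$ with spectrum in $[1/\kappa,1]$ and every $x_0$, it reduces the residual by the factor $\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* Put $K=\lceil\kappa^{2/3}\rceil$ and $t=\Lambda^{47}$. We describe one round, starting from a residual $v$. Define $v_1=M^tv$ and $v_{j+1}=M^t\Psi(v_j)$, and stop at a uniformly random $j\in\{1,\dots,8K\}$. Draw $\ell$ uniformly from the numbers $2^{-i}\Lambda^{-45}\ge\kappa^{-1/3}/4$ with integer $i\ge0$. There are at most $\Lambda$ of them. Then run Algorithm 1 with tolerance $1/\kappa$. A round costs at most $C\kappa^{2/3}(\log\kappa)^{101}$ iterations.

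If $\|v_{4K}\|\le\|v\|/2$, the round halves the norm with probability at least $1/2$. Otherwise, we use the inequality $\|\Psi(u)\|^2\le(1-1/(\kappa\theta(u)))\|u\|^2$. It shows that at least $2K$ indices $j<4K$ satisfy $\theta(v_j)>\kappa^{-1/3}$.

For such an index, the part of $v_j$ above $\kappa^{-1/3}/2$ has squared norm at least $\kappa^{-4/3}\|v_j\|^2/2$. The part above $2\Lambda^{-45}$ has norm at most $2e^{-\Lambda^2}\|v_j\|$. Hence one of the possible values of $\ell$ satisfies (3) for $v_j$ with tolerance $1/\kappa$. By Theorem 2, every round halves the norm with conditional probability at least $1/(8\Lambda)$. The last argument in the proof of Theorem 2 shows that $C\Lambda\log(1/\varepsilon)$ rounds suffice. ∎

### 4.3 Application to nonlinear problems

The following local statement needs no assumption on the size of the Anderson coefficients.

**Corollary 2.** *Let $q$ be differentiable at a fixed point $x^*$. Assume that $A=I-q'(x^*)$ is symmetric with spectrum in $[1/\kappa,1]$, that $\kappa\ge\kappa_0$, and that (2) holds. There is a radius $R>0$, depending on $q,\kappa,\ell,\varepsilon$, with the following property. If $\|x_0-x^*\|\le R$ and the vector $A(x^*-x_0)$ satisfies (3), then Algorithm 1 reduces the residual by the factor $2\varepsilon$ with probability at least $1-\varepsilon$.*

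*Proof.* Let $e=x-x^*$. Then $r(x)=-Ae+o(\|e\|)$ and $r(q(x))-r(x)=A^2e+o(\|e\|)$. Since $A$ is invertible, the Anderson coefficient in a cycle differs by $o(1)$ from the bounded coefficient of the linearized problem. So each FP step and each cycle agrees with its linearized version up to $o(\|e\|)$. The linearized maps are Lipschitz by Lemma 1, and the pattern has bounded length. The final nonlinear and linearized residuals therefore differ by $o(\|x_0-x^*\|)$, uniformly over the patterns. Theorem 2 completes the proof. ∎

## 5 Conclusion

For symmetric Richardson iterations satisfying (3) with $\ell$ an inverse power of $\log\kappa$, a pattern chosen in advance gives AA(1) the worst-case complexity of GMRES, up to logarithmic factors. A constant period with $s=1$ and a fixed window $m\le t$ cannot do this.

The result has clear limits. The exponent $1/2$ is proved only under (3), and without it we obtain $2/3$. The threshold $\kappa_0$ and the logarithmic factors are far too large for Algorithm 1 to be a practical solver, and we do not analyze rounding errors. We do not know whether randomness or condition (3) is necessary for the exponent $1/2$, or whether a similar result holds for nonsymmetric iterations such as ADMM.
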